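# Why Octagons? Classifying the Reflection-Invariant Region Embeddings That Are Closed and Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning with region based knowledge graph embeddings is easiest when the regions are closed under intersection, composition and inverse. Octagon embeddings have this property, but it has remained unclear which other models do. We study this question for all Euclidean models that have finite VC dimension and are invariant under point reflections, without assuming that regions are convex, polyhedral or coordinate-wise. We show that the interior of every convex or compact region of such a model consists of polyhedra, and we classify their facets. In suitable coordinates, the facets that relate head to tail come from just four kinds of building blocks. If some region is compact with non-empty interior, they all have the octagon form $\pm x_i\pm y_j\le c$. We then determine what this entire class of models can express, using bounded regions that are intersections of full-dimensional closed convex regions of the model. A set of closed path rules with inverses can be captured, without unwanted rules or empty rule bodies, if and only if its consequences form regular languages. Octagons with cross-coordinate comparisons suffice in every such case.

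## 1 Introduction

A knowledge graph is a set of triples $(e,r,f)$, each stating that relation $r$ holds between entities $e$ and $f$. Region based embeddings assign a vector $\mathbf e\in\mathbb R^n$ to each entity and a region $X_r\subseteq\mathbb R^{2n}$ to each relation. They accept a triple when the concatenation $\mathbf e\oplus\mathbf f$ lies in $X_r$ [Gutiérrez-Basulto and Schockaert, 2018]. Rules then become geometric statements. For instance, the rule
$$r_1(X,Y)\wedge r_2(Y,Z)\rightarrow r_3(X,Z)$$
is captured when the composition of $X_{r_1}$ and $X_{r_2}$ is included in $X_{r_3}$.

To inspect or impose rules in this way, we need to represent the regions of rule bodies. Charpenay and Schockaert [2024] therefore asked for a simple model whose regions are closed under intersection and composition. BoxE [Abboud et al., 2020] and ExpressivE [Pavlović and Sallinger, 2023] both fail this requirement. They proposed products of axis-aligned octagons instead. Such octagons can capture every knowledge graph but only some rule bases, and the authors suggested comparisons between different coordinates as a way forward.

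This leaves the underlying design problem open. One could try other slopes, constraints on three or more coordinates, curved boundaries or non-convex shapes. Is there a model of this kind that keeps the closure properties and captures more rules?

Our aim in this paper is to classify the possible models. We call a model *admissible* if it is closed under intersection, composition and inverse, has finite VC dimension, and is invariant under point reflections. We obtain two main results.

First, we determine all the constraints from which the interiors of convex or compact regions of admissible models can be built (Theorem 1). Apart from constraints on the head alone or the tail alone, they split into independent blocks of four kinds. Three are the cross-coordinate versions of TransE bands, hexagons and octagons. The fourth consists of translations by a polygon, and only exists in dimension two. If the model has a compact region with non-empty interior, only hexagons and octagons remain. Flat boundaries, two variables per comparison and angles of 45 degrees are then all consequences of admissibility.

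Second, we characterise the sets of closed path rules that admissible models can capture exactly, when the regions are bounded and are intersections of full-dimensional closed convex regions of the model (Theorem 2). These are precisely the rule bases whose consequences are recognised by finite automata. Cross-coordinate octagons capture all of them, so in this setting no admissible model can improve on octagons.

## 2 Preliminaries

Let $\mathcal E$ and $\mathcal R$ be finite non-empty sets of entities and relations. An embedding $\gamma$ maps entities to vectors in $\mathbb R^n$ and relations to subsets of $\mathbb R^{2n}$. It captures $(e,r,f)$ if $\gamma(e)\oplus\gamma(f)\in\gamma(r)$. Composition and inverse are given by
$$X\diamond Y=\{x\oplus z\mid \exists y\,.\,x\oplus y\in X\wedge y\oplus z\in Y\},\qquad X^{\rm inv}=\{y\oplus x\mid x\oplus y\in X\}.$$
We call $x$ the head and $y$ the tail of $x\oplus y$. A linear inequality that only mentions the head is a *domain constraint*. One that only mentions the tail is a *range constraint*.

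**Admissible models.** A *model* of dimension $n$ is a family $\mathcal F$ of subsets of $\mathbb R^{2n}$, called regions, at least one of which has non-empty interior. A finite set is *shattered* if each of its subsets can be obtained by intersecting it with a region. The *VC dimension* of $\mathcal F$ is the supremum of the sizes of shattered sets.

**Definition 1.** A model $\mathcal F$ is *admissible* if it is:

- *closed*: $X\cap Y$, $X\diamond Y$ and $X^{\rm inv}$ belong to $\mathcal F$ for all $X,Y\in\mathcal F$;
- *learnable*: its VC dimension is finite;
- *reflection invariant*: $\{p-q\mid q\in X\}\in\mathcal F$ for all $X\in\mathcal F$ and $p\in\mathbb R^{2n}$.

Finite VC dimension is necessary for learning a region from labelled examples under arbitrary distributions [Blumer et al., 1989]. It holds whenever the regions are defined by a fixed Boolean combination of polynomial inequalities in the coordinates and finitely many real parameters [Goldberg and Jerrum, 1995].

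Reflection invariance holds whenever regions are intersections of bands whose centres can be chosen freely. This is the case for TransE bands, BoxE, ExpressivE and octagons. It implies invariance under translations, since every translation is a product of two point reflections.

**Proper regions.** A region of $\mathcal F$ is *proper* if it is an intersection, possibly infinite, of topologically closed convex regions of $\mathcal F$ with non-empty interior. This allows for bands of width zero. In particular, all regions of the octagon model are proper, including the degenerate ones.

**Capturing rules.** Let $\Sigma=\mathcal R\cup\{r^{-1}\mid r\in\mathcal R\}$, where $r^{-1}(X,Y)$ stands for $r(Y,X)$. For a non-empty word $w=\sigma_1\cdots\sigma_m$ over $\Sigma$ and $r\in\mathcal R$, we write $w\subseteq r$ for the closed path rule
$$\sigma_1(X_0,X_1)\wedge\dots\wedge\sigma_m(X_{m-1},X_m)\rightarrow r(X_0,X_m).$$
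We put $\gamma(r^{-1})=\gamma(r)^{\rm inv}$ and $\gamma(w)=\gamma(\sigma_1)\diamond\dots\diamond\gamma(\sigma_m)$. The rule is captured if $\gamma(w)\subseteq\gamma(r)$.

## 3 Modelling Relations with Admissible Regions

We first describe a collection of admissible models, and then show that it accounts for all the ways in which heads and tails can be compared. Proofs are given in the appendix.

**Block systems.** A *block system* consists of disjoint non-empty subsets of $\{1,\dots,n\}$, called blocks, each of which has one of the four types below. For a block $B$, the symbols $z,z'$ range over distinct variables from $\{x_i,y_i\mid i\in B\}$, and $c$ ranges over $\mathbb R$.

| Type | Size | Constraints |
|---|---|---|
| Band | any | $z-z'\le c$ |
| Hexagon | any | $z-z'\le c$ and $\pm z\le c$ |
| Octagon | any | $\pm z\pm z'\le c$ and $\pm z\le c$ |
| Polygon | $B=\{i,j\}$ | $\alpha(y_i-x_i)+\beta(y_j-x_j)\le c$ for $(\alpha,\beta)\in A_B$ |

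Here $A_B$ is a finite set of non-zero vectors, closed under negation, with at least three pairwise non-parallel members. Coordinates outside all blocks are called *idle*.

Blocks of size one give the bands, hexagons and octagons considered by Charpenay and Schockaert [2024]. A *cross-coordinate octagon* is a set defined by finitely many constraints of the forms $\pm z\pm z'\le c$ and $\pm z\le c$.

**Proposition 1.** *For every block system, the sets defined by finitely many of its constraints form an admissible model.*

**From arbitrary regions to polyhedra.** An arbitrary model does not come with a list of constraints, so we first need to extract one. For $u\in\mathbb R^{2n}\setminus\{0\}$ and $\rho>0$, consider the open half-ball
$$H(u,\rho)=\{q\mid \|q\|<\rho,\ u\cdot q<0\}.$$

**Definition 2.** The vector $u$ is *available* in $\mathcal F$ if there is a $\rho>0$ such that, for every $\eta>0$, some $Y\in\mathcal F$ satisfies
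$$H(u,\rho)\subseteq Y\subseteq\{q\mid u\cdot q\le\eta\}.$$
In that case we also call the constraints $u\cdot q\le c$ available.

**Proposition 2.** *Let $\mathcal F$ be a model of VC dimension $N<\infty$ which is closed under intersections and translations. Then at most $N$ unit vectors are available. For every $X\in\mathcal F$, each connected component of the interior of $X$ is the interior of a convex polyhedron with at most $N$ facets. If $X$ is convex or compact, the outer normals of these facets are available.*

In particular, every non-empty proper region is defined by finitely many available constraints.

**The classification.** Closure under composition and inverse determines what these constraints can be.

**Theorem 1.** *Let $\mathcal F$ be an admissible model of dimension $n$. After an invertible linear change of coordinates of $\mathbb R^n$, applied to heads and tails alike, there is a block system with the following properties.*

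1. *Up to positive scaling, the available constraints are exactly those of the block system, together with a possibly empty set of domain and range constraints that each involve an idle coordinate.*
2. *If $X\in\mathcal F$ is convex or compact, each connected component of its interior is the interior of a polyhedron defined by such constraints.*
3. *If $\mathcal F$ contains a compact region with non-empty interior, every block is a hexagon or octagon block.*

Idle coordinates are never used to compare a head with a tail. They cannot be eliminated from the statement, as products $D\times D'$ of polyhedra with any fixed finite symmetric set of normals form an admissible model.

**Corollary 1.** *Let $\mathcal F$ be an admissible model containing a compact region with non-empty interior. In suitable coordinates, every proper region of $\mathcal F$ has the form $O\cap(D\times D')$, where $O$ is a cross-coordinate octagon and $D,D'\subseteq\mathbb R^n$ are polyhedra. If no coordinate is idle, every proper region is a cross-coordinate octagon.*

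To see the intuition, note that repeatedly composing the constraint $y_1\le 2x_1$ with itself produces infinitely many slopes, which Proposition 2 forbids. The proof shows, more generally, that no available constraint has the form $y_1\le\lambda x_1+c$ with $\lambda\notin\{-1,0,1\}$. ExpressivE thus cannot be made admissible by adding further regions.

In higher dimensions, such scale factors arise indirectly. Suppose that each of $x_1$, $x_2$ and $x_1+x_2$ can be bounded, and can be compared with its counterpart in the tail. Composing $y_1+y_2\approx x_1+x_2$ with the relation given by $z_1\approx y_1$ and $y_2\approx0$ yields $z_1\approx x_1+x_2$. We similarly obtain $z_2\approx x_1+x_2$. The intersection of these two relations doubles $x_1+x_2$. The proof turns this example into a counting argument that applies to every linear dependency.

**The role of the assumptions.** Each of the following families violates the conclusion of Theorem 1 while missing only one assumption.

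- *Learnability:* all convex sets.
- *Intersection:* the regions $\{x\oplus y\mid\|y-x-t\|\le\rho\}$, for $n\ge2$.
- *Composition:* the polygons whose edges are parallel to those of a fixed axis-aligned regular 16-gon, for $n=1$.
- *Inverse:* the same polygons, used to constrain only $(x_1,y_2)$, for $n=2$. Every composition is then a box.
- *Reflections:* hexagons with the additional constraints $x+2y\le c$ and $2x+y\le c$, for $n=1$. This family is closed and translation invariant.

The restriction to interiors is also needed. For $n=1$, the boxes together with all line segments form an admissible model.

**Rotations and curved spaces.** One might hope to obtain other models by replacing translations with a different group of transformations. For the most common choices, closure under intersection already rules this out.

**Proposition 3.** *Let $M$ be a Euclidean space, a hyperbolic space or a sphere, of dimension at least two. Let $\mathcal F$ be a family of subsets of $M\times M$ which is closed under intersection, and under applying orientation-preserving isometries to heads and to tails separately. If $\mathcal F$ contains a set other than $M\times M$ with non-empty interior, its VC dimension is infinite.*

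## 4 Expressivity of Admissible Models

We now use these results to study which knowledge graphs and rule bases can be captured.

### 4.1 Capturing Knowledge Graphs

Coordinate-wise hexagons cannot represent a non-empty relation that is symmetric and irreflexive [Charpenay and Schockaert, 2024, Proposition 5]. Theorem 1 shows that there are only two ways around this.

**Proposition 4.** *Let $\mathcal F$ be admissible. Suppose that some proper region contains $\mathbf e\oplus\mathbf f$ and $\mathbf f\oplus\mathbf e$ but not $\mathbf e\oplus\mathbf e$. Then the block system from Theorem 1 has an octagon block, or a band or hexagon block of size at least two. If $n=1$, the available constraints are exactly the eight kinds of octagon constraints.*

The first option is that of octagon embeddings. The second is that of BoxE, whose bounds on $x_i+y_j$ and $x_j+y_i$ become constraints of the band block $\{i,j\}$ once coordinate $j$ is negated.

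### 4.2 Capturing Rules

For a set $\mathcal K$ of closed path rules and $r\in\mathcal R$, let
$$L_r=\{w\in\Sigma^+\mid\mathcal K\models w\subseteq r\}.$$

**Definition 3.** $\mathcal K$ is *finite-state* if each $L_r$ is a regular language. An embedding $\gamma$ captures $\mathcal K$ *exactly* if, for all $w\in\Sigma^+$ and $r\in\mathcal R$,
$$\gamma(w)\neq\emptyset\qquad\text{and}\qquad\gamma(w)\subseteq\gamma(r)\iff w\in L_r .$$

The first condition excludes unwanted rules with head $\bot$. It follows from the second whenever some relation $r$ is not the head of any rule in $\mathcal K$. Indeed, we then have $L_r=\{r\}$, whereas $\gamma(w)=\emptyset$ would give $\gamma(ww)\subseteq\gamma(r)$.

**Theorem 2.** *For a set $\mathcal K$ of closed path rules, the following are equivalent.*

1. *$\mathcal K$ is captured exactly by an embedding that uses bounded proper regions from some admissible model, of any dimension and with arbitrary real parameters.*
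2. *$\mathcal K$ is finite-state.*
3. *For every $\mathcal G\subseteq\mathcal E\times\mathcal R\times\mathcal E$, some embedding with bounded cross-coordinate octagons captures $\mathcal K$ exactly, and captures precisely the triples entailed by $\mathcal K\cup\mathcal G$.*

Every finite non-recursive rule base is finite-state, since each $L_r$ is then finite. This includes $\{r_1r_1\subseteq r_2,\ r_2r_2\subseteq r_3\}$, which Charpenay and Schockaert [2024] use to show the limitations of coordinate-wise octagons.

The rule with which they motivate cross-coordinate comparisons is also covered. It has the form $t\,t^{-1}s\subseteq s$, where $t$ is *playsForTeam* and $s$ is *playsSport*. A word $w$ belongs to $L_s$ iff the path spelling $w$ admits a walk from its first to its last vertex with a label in $(t\,t^{-1})^*s$. A two-way finite automaton can check this, so $L_s$ is regular.

On the other hand, consider the same-generation rule $p\,s\,p^{-1}\subseteq s$. Here $p^is(p^{-1})^j\in L_s$ iff $i=j$. No admissible model can therefore capture this rule exactly with bounded proper regions.

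## 5 Related Work

The analysis of rules in terms of regions was initiated by Gutiérrez-Basulto and Schockaert [2018], who considered arbitrary convex regions. Later work has mostly studied particular families [Abboud et al., 2020; Pavlović and Sallinger, 2023], whose properties are compared by Bourgaux et al. [2024]. The closure requirement, and the progression from bands to hexagons to octagons, are due to Charpenay and Schockaert [2024]. We are not aware of an earlier classification of the models that meet this requirement.

The closest result to Theorem 2 is by Pavlović et al. [2024], who model relations using constraints $x_i\le y_j$. They derive embeddings from rule graphs, construct such graphs for left-regular rule bases, and show that a rule graph can only exist if the associated languages are regular. Our construction uses their idea of placing order constraints along the transitions of an automaton, extended to all finite-state rule bases with inverses. Our converse concerns all admissible models, rather than one construction.

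In program analysis, hexagon and octagon blocks are known as zones and octagons, and their closure under projection is standard [Miné, 2006]. Proposition 1 is thus essentially known. Miné [2002] gives sufficient conditions for building further domains of this kind. Weighted automata have been used to describe iterated difference constraints [Bozga et al., 2009], and our Lemma 7 is in the same spirit.

There are also two analogues in combinatorics. Kahn and Kung [1982] show that closure requirements single out projective geometries and Dowling geometries, and the latter include the matroids of octagon constraints. The special role of dimension two, for closure under both intersection and Minkowski sum, is familiar from discrete convexity [Danilov and Koshevoy, 2004]. Our proofs do not rely on either result.

## 6 Conclusions

We have shown that closure, learnability and reflection invariance leave only four kinds of blocks for comparing heads with tails, on the facets of convex or compact regions. Once a compact region with non-empty interior is present, all these comparisons are octagon constraints. With bounded proper regions, admissible models capture exactly the finite-state sets of closed path rules, and cross-coordinate octagons attain this limit.

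We have not classified lower-dimensional regions that are not proper, nor characterised the rule bases that unbounded regions can capture. The classification also leaves a practical question, namely how the sizes of the blocks should be chosen when embeddings are learned from data.

## A Modelling Relations with Admissible Regions

### A.1 Block Systems

*Proof of Proposition 1.* Closure under intersection is immediate. The set of left-hand sides is closed under negation and under swapping $x$ and $y$, which gives reflection invariance and closure under inverse.

Suppose there are $k$ left-hand sides. Given $k+1$ points, choose for each left-hand side a point that maximises it. Every region containing the chosen points contains all $k+1$ points. Hence the VC dimension is at most $k$.

Composition can be computed separately for each block. For the first three types, we remove the middle variables one at a time by Fourier–Motzkin elimination. Adding two constraints in which a variable has opposite signs gives a positive multiple of a constraint of the same type, or a constant inequality. A false constant inequality gives the empty set, which is a region.

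For a polygon block, we eliminate $y\in\mathbb R^2$ from constraints $a_i\cdot(y-x)\le c_i$ and $a'_j\cdot(z-y)\le c'_j$. The projection is defined by the non-negative combinations of minimal support in which $y$ cancels. These have the form $a\cdot(z-x)\le c$, where $a=\sum_i\lambda_ia_i=\sum_j\lambda'_ja'_j$. A minimal combination involves at most three constraints, so one of the two sums has at most one term. Thus $a$ is zero or a positive multiple of a member of $A_B$. ∎

### A.2 From Arbitrary Regions to Polyhedra

Let $\mathcal F$ be as in Proposition 2. Call a unit vector $u$ *separating* if, for every finite $Q\subseteq\{q\mid u\cdot q<0\}$ and all sufficiently small $\varepsilon>0$, some region contains $\varepsilon Q$ but not $0$.

**Lemma 1.** *There are at most $N$ separating vectors. Every available unit vector is separating.*

*Proof.* Let $u_1,\dots,u_m$ be distinct separating vectors. For $j\ne i$ we have $u_i\cdot(u_j-u_i)<0$. For small $\varepsilon$, translation thus gives regions $Y_i$ which contain $\varepsilon u_j$ for all $j\ne i$ but do not contain $\varepsilon u_i$. Their intersections cut out every proper subset of $\{\varepsilon u_1,\dots,\varepsilon u_m\}$. For small $\varepsilon$, the whole set lies in a translate of a region with non-empty interior. The set is therefore shattered, and $m\le N$.

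Now let the unit vector $u$ be available with radius $\rho$, and let $Q$ be as above. For all small $\varepsilon$ there is a $\tau>0$ with $\varepsilon Q+\tau u\subseteq H(u,\rho)$. Take $Y$ as in Definition 2, with $\eta=\tau/2$. Then $Y-\tau u$ contains $\varepsilon Q$ but not $0$. ∎

**Lemma 2.** *For $X\in\mathcal F$, each connected component $C$ of the interior of $X$ is the interior of a convex polyhedron whose outer unit facet normals are separating.*

*Proof.* Let $U$ be the interior of $X$. We may assume $U\ne\mathbb R^{2n}$. For $p\in U$, let $\delta(p)$ be the distance from $p$ to the complement of $U$. Let $p'=p+\delta(p)u$ be a nearest point of this complement.

We first show that $u$ is separating. Given $Q$, for all small $\varepsilon$ the set $p'+\varepsilon Q$ lies in the open ball of radius $\delta(p)$ around $p$. Since $p'\notin U$, there are points $p''\notin X$ arbitrarily close to $p'$. Choose one for which $p''+\varepsilon Q$ still lies in this ball. Then $X-p''$ contains $\varepsilon Q$ but not $0$.

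Next we show that $\delta$ is concave on every segment $p(t)=p_0+te$, $t\in[0,1]$, contained in $U$. Write $g(t)=\delta(p(t))$ and $\kappa=\|e\|^2/\min g$. The function $g$ is the infimum of the functions $t\mapsto\|p(t)-z\|$ with $z\notin U$. Their second derivatives are at most $\kappa$, so $g(t)-\kappa t^2/2$ is concave. At points of differentiability $t<t'$ we thus have
$$g'(t')\le g'(t)+\kappa(t'-t).\tag{1}$$
At such a point $t$, the distance to a nearest point $p(t)+g(t)u$ touches $g$ from above, which gives $g'(t)=-u\cdot e$. Since $u$ is separating, Lemma 1 shows that $g'$ takes finitely many values. By (1), we have $g'(t')\le g'(t)$ whenever $\kappa(t'-t)$ is smaller than all gaps between these values. As $g$ is Lipschitz, it is differentiable almost everywhere and is the integral of its derivative. It follows that $g'$ is non-increasing and that $g$ is concave.

Now fix $p\in C$ and consider the points $q\in C$ for which the segment from $p$ to $q$ lies in $U$. This set is non-empty and open. It is also closed in $C$, because the bound $\delta\ge\min(\delta(p),\delta(q))$ on the segment passes to limits. It therefore equals $C$, so $C$ is convex.

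Finally, let $h(u)=\sup_{q\in C}u\cdot q$, and let $P$ be the set of points $q$ with $u\cdot q<h(u)$ for all separating $u$. Then $C\subseteq P$. For $p\in C$, a supporting hyperplane of $C$ at $p'$ must be tangent to the ball around $p$. Hence
$$h(u)=u\cdot p+\delta(p)\quad\text{for some separating }u.\tag{2}$$
If $C\ne P$, then $P$ contains a boundary point $z$ of $C$, and $z\notin U$. Let $p\in C$ tend to $z$, along a sequence for which the vector $u$ in (2) is constant. We obtain $h(u)=u\cdot z$, contradicting $z\in P$. ∎

**Lemma 3.** *If $X$ is convex or compact, every outer facet normal $u$ of $C$ is available.*

*Proof.* Translate $X$ so that $0$ lies in the relative interior of the facet. Then $H(u,R)\subseteq X$ for some $R>0$, and $0$ is not an interior point of $X$. If $X$ is convex, it is contained in the closure of $C$, and we can take $Y=X$ in Definition 2.

Suppose $X$ is compact, with interior $U$. For each $v\ne0$ there is a $p\in U$ with $p+v\notin X$. Otherwise the open set $U+v$ would lie in $X$, hence in $U$, which is impossible as $U$ is bounded. So every $v\ne0$ is missed by a translate of $X$ that contains a neighbourhood of $0$. By compactness, finitely many such translates have an intersection $Z\in\mathcal F$ which lies in the open ball of radius $R/3$ around $0$. This set $Z$ contains an open ball around $0$ of some radius $\rho\le R/3$.

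Let $\eta>0$. For each $v\in Z$ with $u\cdot v\ge\eta$, choose $p\notin X$ with $\|p\|<R/3$ and $u\cdot p<\eta$. The region $X+v-p$ misses $v$. It contains every $q\in H(u,\rho)$, because $q-v+p\in H(u,R)$. By compactness again, intersecting $Z$ with finitely many of these regions removes all such $v$. The result is the required region $Y$. ∎

Proposition 2 follows from Lemmas 1–3.

### A.3 The Classification

Let $\mathcal F$ be admissible. For $a,b\in\mathbb R^n$, write $[a,b]$ for the vector $a\oplus(-b)$, which represents the linear form $a\cdot x-b\cdot y$. Let $T$ consist of $0$ and the available vectors. By Lemma 1 and reflection invariance, $T$ consists of $0$ and finitely many lines through the origin. Using closure under inverse as well, we have
$$[a,b]\in T\ \Rightarrow\ [b,a]\in T.\tag{3}$$
A *flat* is a subspace spanned by a subset of $T$. There are finitely many flats. We compose them as relations:
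$$W\circ W'=\{[a,c]\mid\exists b\,.\,[a,b]\in W\wedge[b,c]\in W'\}.$$

**Lemma 4.** *Let $I$ and $J$ be disjoint finite sets, not both empty. Let $[a_i,b_i]\in T$ for $i\in I$ and $[b_j,c_j]\in T$ for $j\in J$. Suppose that $\sum_Ib_i=\sum_Jb_j$, and that up to scaling this is the only linear dependency among the vectors $(b_k)_{k\in I\cup J}$. Then*
$$\Big[\sum_Ia_i,\sum_Jc_j\Big]\in T.$$
*Moreover, the composition of any two flats is a flat.*

*Proof.* Let $a=\sum_Ia_i$, $c=\sum_Jc_j$ and $m=|I|+|J|$. We may assume $[a,c]\ne0$. None of the given pairs is then zero, since $b_k=0$ forces $m=1$. Consider the forms
$$\ell_i=a_i\cdot x-b_i\cdot y\quad(i\in I),\qquad \ell_j=b_j\cdot y-c_j\cdot z\quad(j\in J).$$
Their sum is $a\cdot x-c\cdot z$. By the assumption on dependencies, the linear map that sends $y$ to the $m$ terms involving $y$ is onto the subspace of $\mathbb R^m$ with coordinate sum zero. Hence there is a linear map $\Lambda$ such that, for $y=\Lambda(x,z)$,
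$$\ell_k=\frac{a\cdot x-c\cdot z}{m}\quad\text{for all }k\in I\cup J.\tag{4}$$

Let $\rho$ be a radius that works in Definition 2 for all $m$ pairs. Given $\eta>0$, choose corresponding regions $Y_k$ with tolerance $\eta/m$. Put $Y=\bigcap_IY_i$ and $Y'=\bigcap_JY_j$. For an empty index set we instead use a fixed region containing the ball of radius $\rho$ around $0$, decreasing $\rho$ if needed.

Adding the inequalities $\ell_k\le\eta/m$ shows that $a\cdot x-c\cdot z\le\eta$ on $Y\diamond Y'$. By (4), we also have $H([a,c],\rho')\subseteq Y\diamond Y'$ for some $\rho'>0$ which only depends on $\rho$ and $\Lambda$. Thus $[a,c]\in T$.

For the last claim, choose spanning sets $\{[a_i,b_i]\}$ and $\{[b_j,c_j]\}$ of the two flats from $T$. Their composition is the image of the space of solutions of $\sum\lambda_ib_i=\sum\lambda_jb_j$ under the linear map $\lambda\mapsto[\sum\lambda_ia_i,\sum\lambda_jc_j]$. This space is spanned by its non-zero elements of minimal support. The image of each such element lies in $T$, by the first claim applied to the rescaled pairs. ∎

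In particular, for $b\ne0$ we have
$$[a,b],[b,c]\in T\ \Rightarrow\ [a,c]\in T,\tag{5}$$
$$[a,b],[a',b]\in T\ \Rightarrow\ [a-a',0]\in T.\tag{6}$$

For $a\ne0$, let
$$S(a)=\{b\mid[a,b]\in T\}.$$
This set is finite, as each line of $T$ contributes at most one element. Moreover, $S(\lambda a)=\lambda S(a)$ for $\lambda\neq0$.

We call $a$ *unary* if $0\in S(a)$, and *linked* if $S(a)$ has a non-zero element. The linked vectors lie on finitely many lines, which we call linked lines. If $a$ is linked, then $a\in S(a)$ by (3) and (5). We then write $s(a)=|S(a)|-1$, and we call $a$ *rigid* if $s(a)=0$.

Suppose that $a$ is linked and that $a=a_1+\dots+a_k$ with $a_1,\dots,a_k$ linearly independent. Applying Lemma 4, with $[a,a]$ as the only pair indexed by $I$, gives
$$S(a)\supseteq S(a_1)+\dots+S(a_k).\tag{7}$$
We combine this with the standard inequality $|A+B|\ge|A|+|B|-1$ for finite non-empty $A,B\subseteq\mathbb R^n$. It holds because, in the lexicographic order, $A+\min B$ and $\max A+B$ share exactly one element.

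A *circuit* is a minimal linearly dependent set.

**Lemma 5.**

1. *If linked vectors $a_1,\dots,a_k$ form a circuit and $k\ge3$, they are all rigid.*
2. *Let $\mu=a_1+\dots+a_k$ be unary, where the $a_i$ are linked and linearly independent. Then no $a_i$ is rigid, and $k\le2$. If $k=2$, then $-a_2\in S(a_1)$.*

*Proof.* For the first claim, rescale the vectors so that they sum to zero. Applying (7) to $a_i=-\sum_{j\ne i}a_j$ gives
$$s(a_i)\ge\sum_{j\ne i}s(a_j)\quad\text{for every }i.\tag{8}$$
Summing over $i$ yields $\sum_is(a_i)\ge(k-1)\sum_is(a_i)$. For $k\ge3$, all $s(a_i)$ must be zero.

For the second claim, we apply (7) to $a_i=\mu-\sum_{j\ne i}a_j$, whose summands are linearly independent. As $0\in S(\mu)$, we obtain
$$S(a_i)\supseteq\{0\}-\sum_{j\ne i}S(a_j).$$
Hence (8) holds again. The right-hand side contains $a_i-\mu\ne a_i$, so $a_i$ is not rigid. This rules out $k\ge3$. For $k=2$ we have $a_1-\mu=-a_2$. ∎

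We need two classical facts. First, in a finite set of pairwise non-parallel non-zero vectors, being equal or lying in a common circuit is an equivalence relation. The span of the set is the direct sum of the spans of the equivalence classes, which are called *components* [Oxley, 2011, Chapter 4]. Second, the Sylvester–Gallai theorem states that a finite set of points in a real affine space is collinear if every line through two of them contains a third [Borwein and Moser, 1990].

We apply the first fact to the linked lines, each represented by one vector.

**Lemma 6.** *Every component is either a single line, or consists of at least three lines that span a plane. In the latter case, all its vectors are rigid.*

*Proof.* Suppose that a component has more than one line. Any two of its lines are spanned by members $a_1,a_2$ of a circuit $a_1,\dots,a_k$ of linked vectors, with $k\ge3$ and $\sum_ia_i=0$. These vectors are rigid by Lemma 5.

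Apply Lemma 4 with $[a_1,a_1]$ and $[a_2,a_2]$ indexed by $I$, and the pairs $[-a_j,-a_j]$ for $j\ge3$ indexed by $J$. This gives $[a_1+a_2,a_1+a_2]\in T$. So $a_1+a_2$ spans a third linked line in the plane of $a_1$ and $a_2$. This line belongs to the same component.

Now intersect the lines of the component with an affine hyperplane that avoids the origin and is parallel to none of them. The resulting points are collinear by the Sylvester–Gallai theorem, so the component spans a plane. ∎

*Proof of Theorem 1.* Choose one spanning vector for each one-line component and two for each planar component. Extend these to a basis $e_1,\dots,e_n$ of $\mathbb R^n$. The new coordinates are $x_i=e_i\cdot x$ and $y_i=e_i\cdot y$, where some $e_i$ will be rescaled below. The coordinates added in the extension are the idle ones.

*Constraints relating head and tail.* For linked vectors, write $a\sim b$ if $[a,b]\in T$. By (3) and (5), this is an equivalence relation, and it is compatible with scaling. If $a\sim\lambda a$, then $a\sim\lambda^ka$ for all $k\ge1$. Since $S(a)$ is finite,
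$$a\sim\lambda a\ \Rightarrow\ \lambda=\pm1.\tag{9}$$
A rigid vector is only equivalent to itself and is not unary. Each planar component thus contributes exactly the pairs $[a,a]$ with $a$ on one of its lines. These are the constraints of a polygon block.

We group the one-line components into blocks, placing two lines together if they contain equivalent vectors. We rescale their basis vectors so that $e_i\sim e_j$ whenever $i$ and $j$ are in the same block $B$.

For $i\in B$, a vector equivalent to $e_i$ cannot lie in a planar component. By (9), it therefore equals $\pm e_j$ for some $j\in B$. If a minus sign occurs, all vectors $\pm e_j$ with $j\in B$ are equivalent, and they are unary by (6). In any case, (5) shows that either all or none of the $e_j$ with $j\in B$ are unary. Hence one of the following holds for all $i\in B$:
$$S(e_i)=\{e_j\mid j\in B\},\qquad S(e_i)=\{e_j\mid j\in B\}\cup\{0\},\qquad S(e_i)=\{\pm e_j\mid j\in B\}\cup\{0\}.$$
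We declare $B$ to be a band, hexagon or octagon block, respectively. This accounts for all $[a,b]\in T$ with $a\ne0$ and $b\ne0$.

*Domain and range constraints.* By (3), it remains to identify the unary vectors. By (6), $e_i-e_j$ is unary for distinct $i,j$ in a band, hexagon or octagon block. In an octagon block, so is $e_i+e_j$. All constraints of the block system are thus available.

Conversely, let $\mu$ be unary. If $\mu$ is outside the span of the linked vectors, its constraint involves an idle coordinate. Otherwise, $\mu$ is a sum of $k$ linearly independent linked vectors, and Lemma 5 leaves two cases.

- If $k=1$, then $\mu$ is linked and unary. It is thus a multiple of some $e_i$ from a hexagon or octagon block.
- If $k=2$, then $\mu=a_1+a_2$ with $a_1\sim-a_2$, and neither vector is rigid. So $\mu$ is a multiple of $e_i-e_j$ for $i,j$ in one block, or of $e_i+e_j$ for $i,j$ in one octagon block.

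This proves the first claim. The second then follows from Proposition 2.

*Compact regions.* Suppose that some compact region has non-empty interior. The facet normals of a bounded polyhedron with non-empty interior span $\mathbb R^{2n}$, so $\mathbb R^{2n}$ is a flat by Proposition 2. For every linked $a$, Lemma 4 shows that
$$\mathbb R[a,a]\circ\mathbb R^{2n}\circ\{0\}=\mathbb R[a,0]$$
is a flat. As this flat is a line, $[a,0]\in T$. Every linked vector is thus unary, which excludes band and polygon blocks. ∎

Corollary 1 follows, since non-empty proper regions are defined by available constraints, and the empty set is a cross-coordinate octagon.

### A.4 Rotations and Curved Spaces

*Proof of Proposition 3.* Let $G$ be the group of pairs of orientation-preserving isometries. It acts smoothly and transitively on $M\times M$. Fix a point of $M\times M$, and a chart in which this point is $0$. By transitivity, there is a smooth map $q\mapsto g_q\in G$, defined near $0$, such that $g_q(0)=q$ and $g_0$ is the identity. The smooth function $g_q^{-1}(q')$ equals $q'$ for $q=0$ and vanishes for $q=q'$. Hence
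$$g_q^{-1}(q')=q'-q+O(\|q\|^2+\|q'\|^2).\tag{10}$$

Let $X\ne M\times M$ be a member of $\mathcal F$ with non-empty interior. Since $M\times M$ is connected, this interior has a boundary point. In a chart around that point, grow a ball inside the interior until it touches the boundary, and move the point of contact to $0$ using $G$. We obtain a set in $\mathcal F$ which does not have $0$ as an interior point, but which contains $\{f<0\}$ near $0$. Here $f$ is a smooth function with $f(0)=0$ and $\nabla f(0)\ne0$.

The stabiliser of $0$ rotates the tangent spaces of head and tail independently, so every normal direction has an infinite orbit. For any $m$, we thus obtain sets $X_1,\dots,X_m\in\mathcal F$ of this kind with distinct unit normals $u_1,\dots,u_m$ in the fixed chart.

By (10), for small $\varepsilon$, the map $g_{\varepsilon u_i}^{-1}$ sends $\varepsilon u_j$ into the interior of $X_i$ for all $j\ne i$. It sends $\varepsilon u_i$ to $0$. Choose $z\notin X_i$ sufficiently close to $0$. The preimage of $X_i$ under $g_zg_{\varepsilon u_i}^{-1}$ then contains all the points $\varepsilon u_j$ except $\varepsilon u_i$. As in Lemma 1, these $m$ points are shattered. ∎

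## B Expressivity of Admissible Models

### B.1 Capturing Knowledge Graphs

*Proof of Proposition 4.* The region is defined by available constraints, one of which is violated by $\mathbf e\oplus\mathbf e$. This is not a domain or range constraint, since $\mathbf e$ occurs both as a head and as a tail in the region. Nor does it have the form $a\cdot(y-x)\le c$, since $\pm a\cdot(\mathbf f-\mathbf e)\le c$ implies $0\le c$.

Polygon blocks, and band and hexagon blocks of size one, only have constraints of these kinds. By Theorem 1, there must be another block. For $n=1$ it can only be an octagon block. A change of coordinates is then a rescaling, which preserves the octagon constraints. ∎

### B.2 Capturing Rules: Necessity

Let $\gamma$ use bounded proper regions from an admissible model, and assume that $\gamma(w)\ne\emptyset$ for all $w\in\Sigma^+$. For each $\sigma\in\Sigma$, fix a description of $\gamma(\sigma)$ by finitely many available constraints. Define
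$$h_w(\varphi,\psi)=\max\{\varphi\cdot x-\psi\cdot y\mid x\oplus y\in\gamma(w)\}.$$
For $w=\sigma_1\cdots\sigma_m$ and any vectors $\chi_0,\dots,\chi_m$, a telescoping sum gives
$$h_w(\chi_0,\chi_m)\le\sum_{i=1}^mh_{\sigma_i}(\chi_{i-1},\chi_i).\tag{11}$$

**Lemma 7.** *For all $\varphi,\psi\in\mathbb R^n$ there is a finite set $\Phi\subseteq\mathbb R^n$ with the following property. For every $w\in\Sigma^+$, equality holds in (11) for some $\chi_0,\dots,\chi_m\in\Phi$ with $\chi_0=\varphi$ and $\chi_m=\psi$.*

*Proof.* Let $\Phi$ contain $\varphi$ and $\psi$. For each pair of flats $W,W'$ such that exactly one vector $\chi$ satisfies $[\varphi,\chi]\in W$ and $[\chi,\psi]\in W'$, add this vector to $\Phi$. The resulting set is finite.

The value $h_w(\varphi,\psi)$ is the optimum of a feasible and bounded linear program. Its variables are $x^0,\dots,x^m\in\mathbb R^n$, and its objective is $\varphi\cdot x^0-\psi\cdot x^m$. The constraints of step $i$ express that $x^{i-1}\oplus x^i\in\gamma(\sigma_i)$.

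Take a basic optimal solution of the dual program. It writes the objective as a positive combination of *linearly independent* left-hand sides, and the same combination of right-hand sides equals $h_w(\varphi,\psi)$. Since the intermediate variables cancel, the contribution of step $i$ has the form
$$\chi_{i-1}\cdot x^{i-1}-\chi_i\cdot x^i\le c_i,$$
with $\chi_0=\varphi$, $\chi_m=\psi$ and $\sum_ic_i=h_w(\varphi,\psi)$. We have $h_{\sigma_i}(\chi_{i-1},\chi_i)\le c_i$, so equality holds in (11).

It remains to show that $\chi_i\in\Phi$ for $0<i<m$. Let $W_j$ be the flat spanned by the left-hand sides used in step $j$. By Lemma 4, both $W=W_1\circ\dots\circ W_i$ and $W'=W_{i+1}\circ\dots\circ W_m$ are flats. We have $[\varphi,\chi_i]\in W$ and $[\chi_i,\psi]\in W'$.

Any $\chi$ with these two properties extends to a sequence $\chi'_0=\varphi,\dots,\chi'_m=\psi$ with $\chi'_i=\chi$ and $[\chi'_{j-1},\chi'_j]\in W_j$ for all $j$. This sequence expresses the objective as a linear combination of the same left-hand sides. By linear independence, the coefficients are unchanged, so $\chi=\chi_i$. Hence $\chi_i\in\Phi$. ∎

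**Lemma 8.** *For every $r\in\mathcal R$, the language $\{w\in\Sigma^+\mid\gamma(w)\subseteq\gamma(r)\}$ is regular.*

*Proof.* Regular languages are closed under finite intersections. It thus suffices to consider one constraint $\varphi\cdot x-\psi\cdot y\le c$ of $\gamma(r)$, and to show that $\{w\mid h_w(\varphi,\psi)\le c\}$ is regular.

Consider the finite graph with vertex set $\Phi$ which has, for each $\sigma\in\Sigma$, an edge from $\chi$ to $\chi'$ with label $\sigma$ and weight $h_\sigma(\chi,\chi')$. By (11) and Lemma 7, $h_w(\varphi,\psi)$ is the least weight of a walk from $\varphi$ to $\psi$ with label $w$.

Suppose that a closed walk at $\chi$ has label $v$ and weight $\omega$. Then $h_{v^k}(\chi,\chi)\le k\omega$ for all $k\geq 1$. The left-hand side is bounded from below, because the sets $\gamma(v^k)$ are non-empty and lie in a common ball. Hence $\omega\ge0$.

Every walk decomposes into a simple path and simple cycles. There are finitely many of each, and the cycles have non-negative weight. It follows that all walks have weight at least $-D$, for some $D\ge0$. It also follows that only finitely many weights of walks are at most $c+D$.

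In a walk of weight at most $c$, every prefix has weight at most $c+D$. A non-deterministic finite automaton can therefore guess such a walk, storing the current vertex and the weight so far. ∎

### B.3 Capturing Rules: Sufficiency

Let $\mathcal K$ be finite-state. For a word $u$ and a language $P$, write $u\backslash P=\{v\mid uv\in P\}$. The set
$$\mathcal Q=\{u\backslash L_r\mid u\in\Sigma^*,\ r\in\mathcal R\}$$
is finite by the Myhill–Nerode theorem, and it is closed under taking such quotients.

We use one coordinate for each pair $(k,P)$ with $k\in\mathcal E\times\mathcal R$ and $P\in\mathcal Q$. For $\sigma\in\Sigma$, let $\gamma(\sigma)$ consist of the points $x\oplus y\in[0,1]^{2n}$ such that, for all $k$ and all $P,P'\in\mathcal Q$,
$$x_{k,P}\le y_{k,P'}\ \text{ if }\sigma P'\subseteq P,\qquad\qquad y_{k,P}\le x_{k,P'}\ \text{ if }\sigma^{-1}P'\subseteq P.\tag{12}$$
These regions are bounded cross-coordinate octagons, and $\gamma(\sigma^{-1})=\gamma(\sigma)^{\rm inv}$, as required.

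**Lemma 9.** *If $w\in L_s$, then $\gamma(w)\subseteq\gamma(s)$.*

*Proof.* Let $w=\sigma_1\cdots\sigma_m$, and let $x^{i-1}\oplus x^i\in\gamma(\sigma_i)$ for $1\le i\le m$. Since $\mathcal K\models w\subseteq s$, each $L_r$ is closed under replacing $s$ by $w$. It is also closed under replacing $s^{-1}$ by $\sigma_m^{-1}\cdots\sigma_1^{-1}$. Every member of $\mathcal Q$ inherits both properties.

Suppose $sP'\subseteq P$. Then $wP'\subseteq P$. Put $P_i=(\sigma_1\cdots\sigma_i)\backslash P$ for $0\le i<m$, and $P_m=P'$. We have $\sigma_iP_i\subseteq P_{i-1}$ for $1\le i\le m$, so (12) gives
$$x^0_{k,P}\le x^1_{k,P_1}\le\dots\le x^m_{k,P'}.$$
The second group of constraints of $\gamma(s)$ follows by applying the same argument to the reversed sequence. Finally, $x^0$ and $x^m$ lie in $[0,1]^n$. ∎

A *walk* in a knowledge graph $\mathcal H$ may traverse a triple $(e,s,f)$ forwards, with label $s$, or backwards, with label $s^{-1}$. Given an entity $o$ of $\mathcal H$ and $r\in\mathcal R$, we define for each entity $f$ a vector $\nu^{o,r}(f)\in\{0,1\}^{\mathcal Q}$. We set $\nu^{o,r}(f)_P=1$ iff $uP\subseteq L_r$ for the label $u$ of some, possibly empty, walk from $o$ to $f$.

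**Lemma 10.** *Consider the constraints (12) for a single index $k$.*

1. *If $f'$ is reached from $f$ by one step with label $\sigma$, then $\nu^{o,r}(f)\oplus\nu^{o,r}(f')$ satisfies the constraints for $\sigma$.*
2. *If $\nu^{o,r}(o)\oplus\nu^{o,r}(f)$ satisfies the constraints for $r$, then $\mathcal K\cup\mathcal H$ entails $(o,r,f)$.*

*Proof.* For the first claim, note that $uP\subseteq L_r$ and $\sigma P'\subseteq P$ imply $u\sigma P'\subseteq L_r$. This gives the first group of constraints. The reverse step gives the second group.

For the second claim, take $P=L_r$ and $P'=r\backslash L_r$, so that $rP'\subseteq P$. The empty walk shows that $\nu^{o,r}(o)_P=1$, and hence $\nu^{o,r}(f)_{P'}=1$. Since $r\in L_r$, the empty word belongs to $P'$. Some walk from $o$ to $f$ thus has its label in $L_r$, which means that $(o,r,f)$ is entailed. ∎

*Proof of Theorem 2.* Lemma 8 shows that the first statement implies the second. The third implies the first, because the cross-coordinate octagons form an admissible model by Proposition 1, and each of them is an intersection of closed half-spaces of that model.

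Now assume that $\mathcal K$ is finite-state, and use the regions (12). Given $w\in\Sigma^+$ and $r\in\mathcal R$, let $\mathcal H$ be a path of distinct fresh entities that spells $w$ from $o$ to $f$. Represent its entities by their vectors $\nu^{o,r}$, repeated for every index $k$.

By the first part of Lemma 10, the pair of vectors representing $o$ and $f$ belongs to $\gamma(w)$. In particular, $\gamma(w)\ne\emptyset$. If $\gamma(w)\subseteq\gamma(r)$, the second part shows that $\mathcal K\cup\mathcal H$ entails $(o,r,f)$, which is to say that $w\in L_r$. Together with Lemma 9, this shows that $\mathcal K$ is captured exactly.

Finally, given $\mathcal G$, let the coordinates of $\gamma(f)$ with index $k=(e,r)$ be $\nu^{e,r}(f)$, computed in $\mathcal G$. By the first part of Lemma 10, all triples of $\mathcal G$ are captured. As $\gamma$ captures $\mathcal K$, so are all triples entailed by $\mathcal K\cup\mathcal G$. Conversely, if $(e,r,f)$ is captured, the second part of Lemma 10 for the index $(e,r)$ shows that it is entailed. ∎
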